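# Asking Instead of Fitting: Optimal Regret with Self-Interested Providers of Dynamic LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that hosts adapting large language models (LLMs) incurs regret while it learns their reward trajectories. The providers of these models may already know the trajectories, but each provider wants the traffic. We determine, up to logarithmic factors, what the platform gains by asking them when no money changes hands. Our mechanism, CLAP, collects one claim per model, orders the models by a heavy-tailed lottery, and audits only the model being served. It assumes only that providers avoid strictly dominated claims. For $K$ models, $T$ rounds and the exponential–polynomial–hyperbolic library with slowest exponent $a\le 1/2$, its regret is $\tilde O(\sqrt{KT}+T^{(2-2a)/(3-2a)})$. For linear growth its regret is $\tilde O(KT^{2/3}+T^{3/4})$, below the minimax rate $K^{3/5}T^{4/5}$ of learning from rewards alone. Matching lower bounds hold for every equilibrium of every mechanism.

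## 1 Introduction

An LLM that is fine-tuned on its own traffic improves each time it is selected. Anonymous (2027) models selection among such LLMs as a parametric rising bandit. That paper's GAP-UCB algorithm fits each model's trajectory from a library of saturation curves. Its regret is $\tilde O(\sqrt{KT}+K^aT^{1-a})$, where $a$ is the smallest polynomial exponent. The second term reflects a cost peculiar to rising rewards: adaptation spent on a model that is later dropped is wasted.

However, if a trajectory is a two-parameter scaling law, the model's provider can plausibly measure it before deployment. *Why should the platform fit the trajectory when it could ask for it?*

There are two obstacles. First, a weak provider gains from a large exaggeration, because it receives traffic until it is exposed. Second, a strong provider gains from an exaggeration that is too small to detect reliably. When rewards saturate quickly, we show that the first obstacle makes asking essentially worthless. When they saturate slowly, asking helps by a polynomial factor.

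| Library | Lower bound without asking | Optimal regret with asking |
|---|---|---|
| Three saturation families | $K^{\frac1{3-2a}}T^{\frac{2-2a}{3-2a}}$ | $\sqrt{KT}+T^{\frac{2-2a}{3-2a}}$ |
| Exponential, no minimum speed | $K^{5/7}T^{6/7}$ | $KT^{4/5}$ |
| Linear | $K^{3/5}T^{4/5}$ | $KT^{2/3}+T^{3/4}$ |

Table 1: Rates up to logarithmic factors, each capped at $T$. The rate $K^{3/5}T^{4/5}$ is due to Amichay & Mansour (2025).

The contributions are the following.

- Section 2 adds informed, traffic-maximizing providers to the parametric rising bandit.
- Section 3 introduces CLAP and bounds its regret for an arbitrary library. In expectation it abandons at most one model, however large $K$ is.
- Section 4 proves two lower bounds for arbitrary mechanisms, one for each obstacle. Together they match the upper bounds in all three rows of Table 1.

Appendix A reviews earlier work, and Appendices B and C contain the proofs.

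## 2 Problem Formulation

### 2.1 System Model

There are $K$ models and a known horizon $T$, with $2\le K\le T$. Model $i$ has a nondecreasing trajectory $r_i:\{0,\dots,T-1\}\to[0,1]$ from a known library $\mathcal F$. The platform serves one model per round. Serving model $i$ after $s$ earlier selections yields $y_{i,s}=r_i(s)+\eta_{i,s}$, where the noises are independent standard Gaussians. We call $(y_{i,s})_{s<T}$ the *row* of model $i$ and regard it as drawn in advance. Let $N_i$ be the total number of selections of model $i$.

Write $\bar r(m)=\frac1m\sum_{s<m}r(s)$, and call $v(r)=\bar r(T)$ the *value* of $r$. Put $v_i=v(r_i)$ and $v^*=\max_i v_i$. An oracle serves a single model and earns $Tv^*$. The regret is therefore the expectation of

$$\sum_i N_i(v^*-v_i)+\sum_i\psi_{r_i}(N_i),\qquad \psi_r(m):=m\,v(r)-\sum_{s<m}r(s).\tag{1}$$

The first sum is the cost of serving inferior models, and the second is the cost of splitting adaptation among models. Each $\psi_r$ is concave and nonnegative, and vanishes at $0$ and $T$.

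### 2.2 Reward Libraries

We apply our general bounds to three libraries.

- $\mathcal F_{\rm sat}$ is the library of Anonymous (2027). Its curves are $\mu+c\varphi(s)$, where $1-\varphi(s)$ is $e^{-\alpha s}$, $(s+1)^{-\alpha}$ or $(\alpha s+1)^{-1}$. For each family, $(c,\alpha)$ lies in a fixed compact rectangle bounded away from zero, with $c_{\min}<c_{\max}<1$. From now on, $a$ is the minimum of $1/2$ and the smallest polynomial exponent.
- $\mathcal F_{\exp}$ consists of the curves $\mu+c(1-e^{-\alpha s})$ with $c\in[c_{\min},c_{\max}]$ and $\alpha\in(0,1]$. Here adaptation may last for the whole horizon.
- $\mathcal F_{\rm lin}$ consists of all nondecreasing affine curves with values in $[0,1]$.

The upper bounds allow unknown baselines $\mu$. The lower bounds use one common, known baseline. Asymptotic notation refers to large $T$, is uniform in $K$, and may hide constants that depend on the parameter ranges.

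### 2.3 Provider Behavior and Platform Regret

Provider $i$ knows $r_i$ and maximizes $\mathbb E N_i$. The platform runs and adapts the models, so providers can lie but cannot alter rewards. A *mechanism* is a randomized rule, announced in advance, for exchanging messages with providers and selecting models. Messages may be sent at any time. There are no payments to or from providers. A *silent* policy is one that ignores all messages.

In a Bayes–Nash equilibrium, each provider, whatever its trajectory, responds optimally to the others' strategies. Define

$$R^{\rm ask}(\mathcal F)=\sup_{\text{product priors on }\mathcal F^K}\ \ \inf_{\text{mechanisms and their equilibria}}\ \text{expected regret}.$$

Our lower bounds thus let the platform know the prior and choose the equilibrium. Our mechanism needs neither advantage.

We work in the platform-controlled benchmark of Anonymous (2027). The lower bounds apply equally when myopic users must be steered. The upper bounds carry over at fee cap $p=1$, where each round's fee in that paper's payment scheme covers that round's compensation.

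## 3 Eliciting Trajectories: CLAP

### 3.1 Main Ideas

Suppose a lie would survive for $m$ rounds. To discourage it, the platform must offer about $m$ rounds in expectation for the truth. It can offer them as *all $T$ rounds with probability $m/T$*. Such a lottery ticket adds nothing to the splitting cost in (1), so it can be much cheaper than a trial of length $m$.

Small lies need a different remedy. We blur the ranking on a scale $\epsilon$ and demote a refuted model by at least $\epsilon$. If the audit has resolution $\omega$, a lie of size $O(\omega)$ is then worth telling only when its chance of refutation is $O(\omega/\epsilon)$. A refuted model is not expelled, because it may still be much better than its rivals.

### 3.2 The CLAP Mechanism

Claims lie in $Z=\{0,1/T,\dots,1\}$. The *truthful claim* for $r$ is $v^\circ(r)=\lfloor Tv(r)\rfloor/T$.

An *audit* consists of estimators $\hat v_m$, computed from the first $m$ entries of a row, and radii $\omega_1\ge\dots\ge\omega_T\ge1/T$. A row is *accurate* if $|\hat v_m-v^\circ(r)|\le\omega_m$ for all $m$. We require that, for every $r\in\mathcal F$, the row is accurate with probability at least $1-T^{-7}$.

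Let $J=\lceil\log_2T\rceil$. Fix an audit length $1\le n\le T/(128J)$ and a scale $\epsilon\in[38\omega_n,1)$. Put $w_j=2^j\epsilon$ for $0\le j\le j^*$, where $j^*$ is the first index with $w_{j^*}\ge1$. For $j\ge1$ define

$$\ell_j=\min\{m:3\omega_m\le w_j/2\},\qquad q_j=64\ell_j/T.$$

Since $j^*\le J$ and $\ell_j\le n$, the remaining mass $q_0=1-\sum_{j\ge1}q_j$ is at least $1/2$. A *ticket* $W$ is drawn by choosing $j$ with probability $q_j$ and then sampling an exponential variable of mean $w_j$.

**Algorithm 1: Claim–Lottery–Audit–Penalty (CLAP)**

1. Collect simultaneous claims $z_i\in Z$. Then draw independent tickets $W_i$ and set priorities $b_i=z_i+W_i$.
2. In each round, serve the model of highest priority.
3. After the $m$-th selection of an unrefuted model $i$, with $m\le n$, compute $\hat\Delta=z_i-\hat v_{i,m}$. If $\hat\Delta>2\omega_m$, declare $i$ *refuted* and lower $b_i$ by $3\hat\Delta+\epsilon$. A refuted model is not audited again.
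4. If $K\ge J+4$ and $J$ models have been refuted, *abort*: give all remaining rounds to a uniformly random model that has never been served.

### 3.3 Regret Analysis

We first record how well values can be extrapolated.

**Proposition 3.1 (Audit Radii).** *The libraries $\mathcal F_{\rm sat}$, $\mathcal F_{\rm lin}$ and $\mathcal F_{\exp}$ admit audits with*

$$\omega_m=C\,(T/m)^d\sqrt{\log T/m},$$

*where $d=0,1,2$ respectively.*

Call a claim *admissible* for a trajectory unless the truthful claim gives strictly more expected traffic against every profile of rival trajectories and claims. The truthful claim is admissible, and so is every claim used in an equilibrium.

**Lemma 3.2 (Admissible Claims).** *Every admissible claim $z$ satisfies $v^\circ\le z\le v^\circ+3\omega_n$. The probability that the provider's row would refute $z$ within $n$ selections is at most $19\omega_n/\epsilon\le1/2$.*

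**Definition 3.3 (Rent and Growth Cost).** With $\omega_0=1$, let

$$\Phi=\max_{1\le m\le T}\min\{1,\omega_{m-1}\}\min\{T,Km\},\qquad G(n)=\sup_{r\in\mathcal F}\sum_{s<n}\big(r(T-1)-r(s)\big).$$

The rent $\Phi$ measures the cost of the tickets. The function $G$ is a finite-horizon form of the tail-sum growth function of Anonymous (2027).

**Theorem 3.4 (Regret of CLAP).** *Take any library with an audit, and set $\epsilon=38\omega_n+\sqrt{\omega_nG(n)/T}$. On every instance and for every profile of admissible claims, CLAP has regret*

$$O\Big(\log^2T\cdot\big[\Phi+T\omega_n+\sqrt{T\omega_nG(n)}\big]\Big).$$

*If $\epsilon\ge1$, every policy satisfies this bound.*

The growth cost $G(n)$ is not multiplied by $K$. It also enters only through its geometric mean with $T\omega_n$.

**Corollary 3.5 (Three Libraries).** *With a suitable $n$, CLAP has regret $\tilde O(\sqrt{KT}+T^{\frac{2-2a}{3-2a}})$ on $\mathcal F_{\rm sat}$, $\tilde O(KT^{4/5})$ on $\mathcal F_{\exp}$, and $\tilde O(KT^{2/3}+T^{3/4})$ on $\mathcal F_{\rm lin}$.*

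## 4 Limits of Elicitation

Call $f,g\in\mathcal F$ an *$n$-close pair with gap $\Delta$* if

$$\sum_{s<n}(f(s)-g(s))^2\le1/16\qquad\text{and}\qquad v(g)-v(f)=\Delta>0.$$

### 4.1 Why Asking Is Necessary

A silent policy must either try most models or risk missing the best one.

**Proposition 4.1 (Silent Policies).** *Given an $n$-close pair with $n\le T/2$, every silent policy has worst-case regret at least $\min\{K\psi_f(n)/8,\ T\Delta/16\}$.*

### 4.2 Two Unavoidable Costs

The first cost is the traffic owed to providers who could lie.

**Theorem 4.2 (Rent).** *Given an $n$-close pair with $n\le T$, suppose $\mathcal F$ contains a curve of value $(v(f)+v(g))/2$. Then $R^{\rm ask}(\mathcal F)\ge\frac3{32}\Delta\min\{T,Kn\}$.*

The second cost arises even when only one provider has private information. A slightly better model can receive more traffic only if traffic responds to observed rewards. The platform must therefore sometimes change models midway, even if every message is truthful.

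**Theorem 4.3 (Abandonment).** *Let $\varphi$ be nondecreasing with values in $[0,1]$ and $v(\varphi)\ge1/3$. Suppose $\mu+(c+\theta)\varphi\in\mathcal F$ for all $|\theta|\le\xi$, where $0<\xi\le c/2$. Put*

$$\Lambda=18\log T,\qquad I_m=\sum_{s<m}\varphi(s)^2,\qquad\Psi(m)=\psi_\varphi(m)+\psi_\varphi(T-m).$$

*Let $A\ge0$ and $B>0$ satisfy $(T-m)\sqrt{I_m}\le A+B\Psi(m)$ for all $0\le m\le T$. If $\xi(\sqrt\Lambda A+1)\le T/8$, then*

$$R^{\rm ask}(\mathcal F)\ge\min\Big\{\frac{\xi T}{96},\ \frac{cT}{16\,\xi\sqrt\Lambda B}\Big\}.$$

### 4.3 Optimal Rates

**Theorem 4.4 (The Value of Asking).** *For each library in Table 1, $R^{\rm ask}$ equals the entry in the last column up to factors polylogarithmic in $T$. Every silent policy has worst-case regret at least a constant times the entry in the middle column.*

**Remark 4.5.** Take $\mathcal F_{\rm sat}$ with $a=1/4$ and $K=T^{1/5}$. The GAP-UCB guarantee is $\tilde O(T^{0.8})$, no silent policy improves on $T^{0.68}$, and CLAP attains $\tilde O(T^{0.6})$. For $a=1/2$ all three rates are $\sqrt{KT}$, so GAP-UCB is near-optimal even among mechanisms that ask. In the other two libraries, asking improves the exponent of $T$ already for $K=2$.

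## 5 Conclusion

Unpaid, self-interested claims about adaptation reduce regret when adaptation is slow, because lottery tickets can replace trials that waste training. What remains is the rent paid through the tickets and the cost of occasionally abandoning a model. Our results are theoretical and assume risk-neutral providers who know their trajectories exactly. Imperfectly informed providers, small fee caps and the exact logarithmic factors remain open.

## References

- O. Amichay and Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.
- Anonymous. Regulating human-in-the-loop learning for dynamic LLMs. Submitted to ICLR, 2027.
- I. Ball and D. Kattwinkel. Probabilistic verification in mechanism design. *EC*, 2019.
- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Multi-armed bandit problems with strategic arms. *COLT*, 2019.
- L. Cella, M. Pontil and C. Gentile. Best model identification: A rested bandit formulation. *ICML*, 2021.
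- S. A. Esmaeili, S. Shin and A. Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. *AAAI*, 2025.
- M. Fiandri, A. M. Metelli and F. Trovò. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.
- E. Green and R. Porter. Noncooperative collusion under imperfect price information. *Econometrica*, 1984.
- H. Heidari, M. Kearns and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- B. Holmström. Moral hazard and observability. *Bell Journal of Economics*, 1979.
- T. Kleine Buening, A. Saha, C. Dimitrakakis and H. Xu. Strategic linear contextual bandits. arXiv:2406.00551, 2024.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- A. M. Metelli, F. Trovò, M. Pirola and M. Restelli. Stochastic rising bandits. *ICML*, 2022.
- P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 2002.
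- P. Milgrom and R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 1985.
- T. Mylovanov and A. Zapechelnyuk. Optimal allocation with ex post verification and limited penalties. *American Economic Review*, 2017.

## A Related Work

**Rising bandits.** Heidari et al. (2016) showed that a single arm is optimal offline. Metelli et al. (2022) and Fiandri et al. (2024) study noisy concave trajectories. Parametric trajectories appear in Cella et al. (2021), Amichay & Mansour (2025) and Anonymous (2027). All of these learn from rewards alone. Proposition 4.1 adapts the lower-bound argument of Amichay & Mansour and is included for comparison.

**Strategic arms.** Braverman et al. (2019) and Esmaeili et al. (2025) elicit the quality of stationary arms that can withhold reward, and they use selections as a currency. The closest bandit model is that of Kleine Buening et al. (2024). Their arms misreport contexts to gain selections and are eliminated when rewards contradict the reports. In these models an arm does not improve with use, so the splitting cost in (1) is absent.

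**Verification.** Mylovanov & Zapechelnyuk (2017) allocate a prize without money by randomizing and then checking the winner. Ball & Kattwinkel (2019) study noisy tests. In our setting the test consumes part of the prize, and its length determines both its precision and its cost. Randomizing to limit the gain from misreports goes back to McSherry & Talwar (2007). Theorem 4.3 combines the envelope argument (Milgrom & Segal, 2002) with the likelihood score familiar from Holmström (1979). The idea that noisy monitoring forces costly punishment in equilibrium appears in Green & Porter (1984).

## B Proofs for Section 3

### B.1 Proof of Proposition 3.1

Let $\Lambda=18\log T$. Call $f\in\mathcal F$ *consistent at $m$* if $|\sum_{s<t}(y_s-f(s))|\le\sqrt{\Lambda t}$ for all $t\le m$. Let $\hat v_m$ be the supremum of $v(f)$ over consistent $f$, or $0$ if there is none. The true curve is consistent at every $m$, except with probability $2T\cdot T^{-9}\le T^{-7}$.

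Rounding changes a value by at most $1/T$. It therefore suffices to show that two curves $f,g$ consistent at $m$ satisfy $|v(f)-v(g)|=O(\zeta(T/m)^d)$, where $\zeta=\sqrt{\Lambda/m}$. This is trivial for $m<4$. Otherwise put $k=\lfloor m/4\rfloor$.

**Linear and exponential curves.** Cut $\{0,\dots,T-1\}$ into an initial piece shorter than $k$, followed by blocks of length $k$. Let $P_j$ be the sum of $f-g$ over block $j\ge0$. By consistency, the sum over the initial piece and $P_0,P_1,P_2$ are all $O(\zeta m)$.

For linear curves, $P_j$ is affine in $j$. For exponential curves, it is a combination of three geometric sequences with ratios in $[0,1]$. In both cases $P$ is annihilated by a product of $d+1$ operators $(x_j)\mapsto(x_{j+1}-\rho x_j)$ with $\rho\in[0,1]$. Every intermediate sequence starts with a term of size $O(\zeta m)$. Undo the operators one at a time, using

$$|x_j|\le|x_0|+\sum_{i<j}|x_{i+1}-\rho x_i|.$$

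This gives $|P_j|=O(\zeta m(j+1)^d)$. Summing over the blocks and dividing by $T$ proves the claim.

**Saturation curves.** Every curve has the form $L-\kappa(s+1)^{-\alpha}+O((s+1)^{-1/2})$ with $\kappa\in[0,1]$ and $\alpha\in[a,1/2]$. We take $\kappa=0$ for the faster curves. Hence, for some $w\ge0$,

$$\bar r(xk)=L-wx^{-\alpha}+O(\zeta)\qquad\text{for }x\in\{1,2,4,T/k\}.$$

Put $D=w(1-2^{-\alpha})$ and $\chi(\alpha)=\frac{1-(T/k)^{-\alpha}}{1-2^{-\alpha}}$. Up to errors $O(\zeta)$,

$$\bar r(2k)-\bar r(k)=D,\qquad \bar r(4k)-\bar r(2k)=D2^{-\alpha},\qquad v(r)=\bar r(k)+D\chi(\alpha).$$

The means of $f$ and $g$ at $k,2k,4k$ agree to within $O(\zeta)$. The first two identities therefore give $|D_f-D_g|=O(\zeta)$ and $D_f|\alpha_f-\alpha_g|=O(\zeta)$. Since $x^{-\alpha}\log x\le1/a$ for $x\ge1$, the function $\chi$ is bounded and Lipschitz on $[a,1/2]$, uniformly in $T/k$. The third identity now gives $|v(f)-v(g)|=O(\zeta)$. ∎

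### B.2 Two Auxiliary Lemmas

For $0<\Delta\le\epsilon$, set $\gamma=3\Delta/\epsilon$ and $\ell=n$. For $w_j/2<\Delta\le w_j$ with $j\ge1$, set $\gamma=7/q_j$ and $\ell=\ell_j$. These cases cover $(0,1]$, and in both of them

$$4\ell(1+\gamma)/T\le1/2.\tag{2}$$

**Lemma B.1 (Tickets).** *For every real $u$,*

$$\mathbb P(u-\Delta<W<u)\le\gamma\,\mathbb P(u<W<u+\Delta+\epsilon).$$

*Proof.* The left side vanishes for $u\le0$, so let $u>0$. Let $g_w$ and $l_w$ be the left and right probabilities for an exponential variable of mean $w$. Then

$$g_w\le(e^{\Delta/w}-1)e^{-u/w},\qquad l_w=(1-e^{-(\Delta+\epsilon)/w})e^{-u/w}.$$

Suppose $\Delta\le\epsilon$. On $[0,1]$ we have $e^x-1\le(e-1)x$ and $1-e^{-x}\ge(1-1/e)x$. Hence $g_w\le(e\Delta/\epsilon)l_w$ for every $w\ge\epsilon$, and we average over the scales.

Now suppose $w_j/2<\Delta\le w_j$. For $w>w_j$ we have $g_w\le e^{\Delta/w}l_w\le e\,l_w$. For $w\le w_j$, stochastic domination gives

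$$g_w\le e^{-(u-\Delta)/w_j}\le\frac{e}{1-e^{-1/2}}\,l_{w_j}\le7l_{w_j}.$$

Therefore $\sum_kq_kg_{w_k}\le7l_{w_j}+e\sum_{k>j}q_kl_{w_k}\le(7/q_j)\sum_kq_kl_{w_k}$. ∎

Next fix one provider, and condition on its rivals' claims, tickets and rows. Let $h(b)$ be its expected traffic if it has priority $b$ and is never refuted. Ties have probability zero and are ignored.

**Lemma B.2 (Traffic).** *The function $h$ is a nondecreasing step function with a jump of at least $T/4$ at some point $\tau$. Suppose the provider starts at priority $b$, and its row would refute it within $\ell\le n$ selections and leave it with priority at most $b^-<b$. Then its expected traffic is at most*

$$h(b^-)+\ell\,\mathbf 1\{b^-<\tau<b\}.$$

*Proof.* Rival $k$ has an initial priority $b_k$. If its row would refute it, let $L_k\le n$ be the number of selections this takes, and let $b_k'$ be its new priority. Otherwise put $b_k'=b_k$. Let $\tau=\max_kb_k'$. If $K\ge J+4$, replace $\tau$ by the $J$-th largest $b_k$ whenever that is larger.

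Until an abort, some rival always has priority at least $\tau$. So for $b<\tau$ the provider can be served only through an abort, and the run does not depend on $b$. An abort chooses among $K-J\ge4$ models. Thus $h$ is a constant at most $T/4$ on $(-\infty,\tau)$.

For $b>\tau$, every rival with $b_k>b$ is refuted and falls below $b$, and no abort occurs. Hence

$$h(b)=T-\sum_{k:\,b_k>b}L_k\ge T-(J+3)n\ge T/2.$$

This proves the first statement. For the second there are three cases.

- If $b<\tau$, the provider is never audited and receives $h(b)=h(b^-)$.
- If $b^-<\tau<b$, it is never served after its refutation, so it receives at most $\ell$.
- If $\tau<b^-$, it can be served after its refutation only once every rival with $b_k>b^-$ has used its $L_k$ rounds. It receives at most $\max\{\ell,h(b^-)\}=h(b^-)$. ∎

### B.3 Proof of Lemma 3.2

Write $v=v^\circ$ and $\Delta=z-v$. On an accurate row, $|\hat\Delta-\Delta|\le\omega_m$ at step $m$. Three facts follow for such rows.

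- (i) If $\Delta\le0$, the claim is never refuted.
- (ii) If $\Delta>3\omega_m$ with $m\le n$, it is refuted within $m$ selections.
- (iii) At a refutation $\omega_m<\hat\Delta/2$, so $2\Delta<3\hat\Delta<6\Delta$. The new priority lies between $v-5\Delta-\epsilon+W$ and $v-\Delta-\epsilon+W$.

Fix any rival trajectories and claims. Let $H(x)=\mathbb E\,h(x+W)$, where the expectation also covers the rivals' tickets and rows. The provider's own row is independent of all these variables.

**Step 1: priority always has some value.** We show that

$$H(v)-H(v-1/T)\ge4T^{-5}.\tag{3}$$

Let $b^*$ be the largest initial priority of a rival. Then $h$ jumps by at least $1$ at $b^*$. The top ticket scale lies in $[1,2)$ and has weight $q\ge64/T$. So a given rival has its ticket in $[1,2]$ with probability at least $q/5$. Independently, all other rivals have tickets at most $2\log(2K)$ with probability at least $1/2$.

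When both events occur, $1\le b^*\le1+2\log(2K)$, and then

$$\mathbb P\big(b^*-v<W<b^*-v+1/T\ \big|\ b^*\big)\ge\frac{q\,e^{-b^*}}{4T}\ge\frac q{44K^2T}.$$

The left side of (3) is thus at least $q^2/(440K^2T)\ge4T^{-5}$.

**Step 2: understatements.** Let $z\le v-1/T$. By (i) and (3), the truthful claim gains at least $(1-T^{-7})4T^{-5}-T^{-6}>0$ over $z$. So $z$ is not admissible.

**Step 3: overstatements.** Let $\Delta>0$, and put $L=H(v)-H(v-\Delta-\epsilon)$. By (3), $L\ge4T^{-5}$. Applying Lemma B.1 at each jump of $h$ gives

$$H(v+\Delta)-H(v)\le\gamma L.$$

Put $b=v+\Delta+W$ and $b^-=v-\Delta-\epsilon+W$. Applying Lemma B.1 at the jump $\tau$, and then (2), gives

$$\ell\,\mathbb P(b^-<\tau<b)\le\ell(1+\gamma)\,\mathbb P(b^-<\tau<v+W)\le\ell(1+\gamma)\frac{4L}T\le\frac L2.$$

Let $\phi$ be the probability that the row is accurate and would refute $z$. Let $\pi$ be the probability that it is accurate and would not. Neither depends on the rivals. By (ii), a refutation on an accurate row occurs within $\ell$ selections. By (iii) and Lemma B.2, the expected traffic from claiming $z$ is at most

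$$\pi\big(H(v)+\gamma L\big)+\phi\big(H(v)-L/2\big)+T^{-6}.$$

The truthful claim yields at least $(\pi+\phi)H(v)$. So the advantage of $z$ is at most $L\big(\pi\gamma-\phi/2+1/(4T)\big)$, and admissibility requires

$$\phi\le2\pi\gamma+1/(2T).$$

If $\Delta>3\omega_n$, then (ii) gives $\pi=0$ and $\phi\ge1-T^{-7}$, which violates this condition. Hence $\Delta\le3\omega_n\le\epsilon$ and $\gamma\le9\omega_n/\epsilon$. The refutation probability is at most

$$\phi+T^{-7}\le18\omega_n/\epsilon+1/T\le19\omega_n/\epsilon.$$

For $\Delta=0$ it is at most $T^{-7}$, by (i). ∎

### B.4 Proofs of Theorem 3.4 and Corollary 3.5

Let $X$ be the number of refutations, and put $\beta=19\omega_n/\epsilon\le1/2$. Models are first tried in decreasing order of initial priority, and a served model is displaced only by its own refutation. The rows are independent of each other and of this order. Lemma 3.2 therefore gives $\mathbb P(X\ge k)\le\beta^k$, so $\mathbb EX\le2\beta\le1$.

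An abort or an inaccurate row has probability at most $2^{-J}+KT^{-7}\le2/T$, and so contributes at most $2$ to the regret. Assume that neither occurs.

**Splitting cost.** Consider a served model other than the one served in round $T$. It was refuted and never served again, so $N_i\le n$ and $\psi_{r_i}(N_i)\le G(n)$. There are at most $X$ such models. The last model, with curve $r$ and count $N\ge T-Xn$, has

$$\psi_r(N)=\sum_{s=N}^{T-1}\big(r(s)-v(r)\big)\le Xn\big(r(T-1)-\bar r(n)\big)\le XG(n).$$

The expected splitting cost is thus at most $2G(n)\,\mathbb EX\le76\,\omega_nG(n)/\epsilon$.

**Selection cost.** By Lemma 3.2 and (iii), the best model always has priority at least $v^*-1/T-15\omega_n-\epsilon$. Model $i$ has priority at most $v_i+3\omega_n+W_i$. So every served model satisfies $v^*-v_i\le W_i+2\epsilon$.

Each ticket is a random scale times an independent standard exponential. The maximum of $K$ standard exponentials has mean at most $1+\log K$. Hence

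$$\mathbb E\max_iW_i\le(1+\log K)\Big(\epsilon+\sum_{j\ge1}w_j\min\{1,Kq_j\}\Big).$$

The minimality of $\ell_j$ and the bound $w_j<2$ give $w_j\le6\min\{1,\omega_{\ell_j-1}\}$. So each of the at most $J$ summands is at most $384\Phi/T$. The total regret is

$$O\big(\log^2T\,(\epsilon T+\Phi)+\omega_nG(n)/\epsilon\big),$$

and substituting $\epsilon$ proves the theorem.

For $\mathcal F_{\rm sat}$, Proposition 3.1 gives $\Phi=\tilde O(\sqrt{KT})$, and $G(n)=O(n^{1-a})$. Take $n=\lfloor T^{2/(3-2a)}/(128J)\rfloor$. Then both $T\omega_n$ and $G(n)$ are $\tilde O(T^{(2-2a)/(3-2a)})$.

For $d=1,2$ we have $\Phi=\tilde O(KT^{2d/(2d+1)})$. Take $n=\lfloor T/(128J)\rfloor$. Then $\omega_n=\tilde O(T^{-1/2})$ and $G(n)\le T$, so the remaining terms are $\tilde O(T^{3/4})$. ∎

## C Proofs for Section 4

By Pinsker's inequality, the laws of the first $n$ row entries under an $n$-close pair have total variation distance at most $1/8$. Once the strategies and all other randomness are fixed, $\min\{N_i,n\}$ is a function of those entries of row $i$.

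### C.1 Proof of Proposition 4.1

Give every model the curve $f$. Suppose first that $\mathbb P(N_i\ge n)\ge3/4$ for all $i$. At most one count exceeds $T/2$, so on average at least $3K/4-1\ge K/4$ counts lie in $[n,T/2]$. By concavity, each contributes at least $\psi_f(n)/2$ to (1).

Otherwise some $i$ has $\mathbb P(N_i<n)>1/4$. Change its curve to $g$. Then $\mathbb P(N_i<n)>1/8$, and on that event (1) is at least $T\Delta/2$. ∎

### C.2 Proof of Theorem 4.2

Let $k=\min\{K-1,\lfloor T/n\rfloor\}$, so that $\frac12\min\{T,Kn\}\le kn\le T$. Each of the first $k$ models independently has curve $g$ with probability $\lambda=n/(T+n)$, and curve $f$ otherwise. The remaining models have the midpoint curve.

A provider with curve $f$ may follow the strategy prescribed for $g$. In any equilibrium, therefore,

$$\mathbb E[N_i\mid r_i=f]\ge\mathbb E\big[\min\{N_i,n\}\mid r_i=g\big]-\frac n8\ge\frac nT\,\mathbb E[N_i\mid r_i=g]-\frac n8.$$

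Let $N^f$ and $N^g$ be the total traffic of the models with curves $f$ and $g$. Multiply by $1-\lambda$ and sum over $i\le k$. Since $(1-\lambda)n/T=\lambda$, we obtain $\mathbb EN^f\ge\mathbb EN^g-kn/8$.

Let $E$ be the event that some model has curve $g$. Then $\mathbb P(E)=1-(1+n/T)^{-k}\ge kn/(2T)$. The first sum in (1) equals $\frac\Delta2(T\mathbf 1_E-N^g+N^f)$. Its expectation is at least

$$\frac\Delta2\Big(\frac{kn}2-\frac{kn}8\Big)\ge\frac3{32}\Delta\min\{T,Kn\}.\qquad∎$$

### C.3 Proof of Theorem 4.3

Give model 1 the curve $\mu+(c+\theta)\varphi$, with $\theta$ uniform on $[-\xi,\xi]$. Give every other model the curve $\mu+c\varphi$. Fix a mechanism and an equilibrium. Write $N=N_1$ and $U(\theta)=\mathbb E_\theta N$.

Since $\bar\varphi$ is nondecreasing, $\sum_{i\ge2}\psi_\varphi(N_i)\ge\psi_\varphi(T-N)$. By (1), the regret given $\theta$ is at least

$$\tfrac13\Big(\max\{\theta,0\}\,(T-U(\theta))+\max\{-\theta,0\}\,U(\theta)\Big)+\tfrac c2\,\mathbb E_\theta\Psi(N).\tag{4}$$

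**Step 1: the slope of $U$.** Let $u(\theta',\theta)$ be the expected traffic of type $\theta$ when it follows the strategy of type $\theta'$. Put $S_m=\sum_{s<m}\varphi(s)\eta_{1,s}$. The true parameter affects only the Gaussian law of row 1. So $u$ is differentiable in $\theta$, with derivative $\mathbb E[NS_T]$, whose absolute value is at most $T^{3/2}$.

In equilibrium $U(\theta)=\max_{\theta'}u(\theta',\theta)$, so $U$ is Lipschitz. Moreover $U-u(\theta,\cdot)$ has a minimum at $\theta$. Hence $U'(\theta)=\mathbb E_\theta[NS_T]$ for almost every $\theta$.

The event $\{N\le m\}$ is determined by the first $m$ entries of row 1 and by randomness independent of that row. So $N$ is a bounded stopping time for the martingale $S$. Optional stopping gives $\mathbb E_\theta[NS_T]=\mathbb E_\theta[NS_N]$ and $\mathbb E_\theta S_N=0$. Therefore

$$U'(\theta)=-\mathbb E_\theta\big[(T-N)S_N\big].$$

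Each $S_m$ is Gaussian with variance $I_m\le T$, so

$$T\sum_{m=1}^T\mathbb E\Big[|S_m|\,\mathbf 1\big\{|S_m|>\sqrt{\Lambda I_m}\big\}\Big]\le T^{5/2}e^{-\Lambda/2}\le1.$$

It follows that, almost everywhere,

$$|U'(\theta)|\le\sqrt\Lambda\,\mathbb E_\theta\big[(T-N)\sqrt{I_N}\big]+1\le\sqrt\Lambda\big(A+B\,\mathbb E_\theta\Psi(N)\big)+1.\tag{5}$$

**Step 2: $U$ must rise.** Suppose $U\le3T/4$ throughout $[\xi/2,\xi]$, or $U\ge T/4$ throughout $[-\xi,-\xi/2]$. Each interval has probability $1/4$. Then (4) gives regret at least $\frac14\cdot\frac13\cdot\frac\xi2\cdot\frac T4=\xi T/96$.

Otherwise $U$ varies by at least $T/2$. Integrating (5) over $[-\xi,\xi]$ gives

$$T/2\le T/4+2\xi\sqrt\Lambda B\,\mathbb E\Psi(N).$$

By (4), the regret is then at least $cT/(16\xi\sqrt\Lambda B)$. ∎

### C.4 Proof of Theorem 4.4

**Upper bounds.** A Bayesian game with finitely many actions, independent types in Polish spaces and bounded measurable payoffs has an equilibrium (Milgrom & Weber, 1985). So CLAP has an equilibrium under every product prior. It uses only admissible claims, so Corollary 3.5 bounds $R^{\rm ask}$.

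**Close pairs.** Fix $\mu$ and let $c$ vary over a fixed interval bounded away from zero, in the following families:

- $\mu+c(1-(s+1)^{-\alpha})$ in $\mathcal F_{\rm sat}$, where $\alpha$ is the smallest polynomial exponent;
- $\mu+cs/T$ in $\mathcal F_{\rm lin}$;
- $\mu+c(1-e^{-s/(cT)})$ in $\mathcal F_{\exp}$.

In each family the derivative in $c$ is nonnegative, is $O((s/T)^d)$, and is $\Omega(1)$ for $s\ge T/2$. For the last family this follows because the derivative is $1-(1+x)e^{-x}\le x^2/2$, with $x=s/(cT)$. So for every $n\le T$ there is an $n$-close pair with gap

$$\Delta_n=\Omega\big(\min\{1,\ T^dn^{-d-1/2}\}\big).$$

A midpoint curve exists by continuity.

For the polynomial shape $\varphi(s)=1-(s+1)^{-\alpha}$ and $1\le m\le T/2$,

$$\psi_\varphi(m)\ge m\big(\bar\varphi(2m)-\bar\varphi(m)\big)=\tfrac12\sum_{x=1}^m\big(x^{-\alpha}-(x+m)^{-\alpha}\big)\ge\kappa\,m^{1-\alpha},\tag{6}$$

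where $\kappa=(1-2^{-\alpha})/2$. In the other two families all increments are $\Theta(1/T)$, so $\psi_r(m)=\Omega(m)$ for $m\le T/2$.

**Rent terms.** Apply Theorem 4.2 with $n=\lceil T/K\rceil$ for $d=0$, and with $n=\lceil T^{2d/(2d+1)}\rceil$ for $d=1,2$. This gives $\Omega(\sqrt{KT})$, $\Omega(\min\{T,KT^{2/3}\})$ and $\Omega(\min\{T,KT^{4/5}\})$ respectively. A silent policy is a mechanism, so this settles both columns for $\mathcal F_{\rm sat}$ when $a=1/2$. Assume from now on that $a<1/2$, so that $\alpha=a$.

**Abandonment terms.** For $\mathcal F_{\rm lin}$, take $\varphi(s)=s/T$. Then $\Psi(m)=m(T-m)/T$ and $I_m\le m^2/T$. Theorem 4.3 applies with $A=0$, $B=\sqrt T$ and $\xi=(T\Lambda)^{-1/4}$. It gives $\Omega(T^{3/4}\Lambda^{-1/4})$.

For $\mathcal F_{\rm sat}$, put $n=T^{2/(3-2a)}$ and $M=\min\{m,T-m\}$. Since $I_m\le m$,

$$(T-m)\sqrt{I_m}\le T\sqrt M\le T\sqrt n+Tn^{a-1/2}M^{1-a}.$$

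By (6), Theorem 4.3 applies with $A=T\sqrt n$, $B=Tn^{a-1/2}/\kappa$ and $\xi=1/(16\sqrt{\Lambda n})$. It gives

$$\Omega\big(\min\{T/\sqrt{\Lambda n},\ n^{1-a}\}\big)=\Omega\big(T^{\frac{2-2a}{3-2a}}\Lambda^{-1/2}\big).$$

**Silent policies.** Apply Proposition 4.1 with $n=\lfloor(T/K)^{2/(3-2a)}\rfloor$ for $d=0$, and with $n=\lfloor(T^{d+1}/K)^{2/(2d+3)}\rfloor$ for $d=1,2$. By the estimates above, both $K\psi_f(n)$ and $T\Delta_n$ are at least a constant times the middle entry of Table 1, capped at $T$. ∎
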